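# Spectrahedral inner approximations of convex sets and their order of contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lourenço, Roshchina and Saunderson showed that a compact convex set has arbitrarily tight inner approximations that keep a given exposed face $F$ and are strictly convex elsewhere. They asked whether these approximations can be kept semialgebraic or spectrahedral. We show that this is possible at every polynomial tolerance for semialgebraic sets and spectrahedral shadows, and at quadratic tolerance for spectrahedra. More generally, a compact spectrahedron has such approximations of order $2^{m+1}$ described by a linear matrix inequality with $m$ auxiliary variables. If some boundary segment leaves $F$, this order is optimal for every $m$, whatever the matrix size. If no boundary segment leaves $F$ and $F$ is a polytope, spectrahedra attain every order. The polytope assumption cannot be dropped. We construct a spectrahedron in $\mathbb R^{19}$ with a face that no boundary segment leaves, for which the best order, measured by the distance to an exposing hyperplane, is still two.

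## 1 Introduction

Given a convex body $C\subset\mathbb R^n$ and a proper face $F$, it is often useful to remove the flat pieces of the boundary outside $F$ while disturbing $C$ very little near $F$. Let us call a convex body $D$ a *rounding of $C$ at $F$* if $F\subseteq D\subseteq C$ and every proper face of $D$ is an extreme point or is contained in $F$.

Lourenço, Roshchina and Saunderson [7, Theorem 1.1] constructed, for every exposed face $F$, roundings satisfying
$$\operatorname{dist}(x,D)\le\varphi(x)\qquad\forall x\in C. \tag{1.1}$$
Here the *tolerance* $\varphi\ge0$ is any continuous function vanishing exactly on $F$. They used this technique to show that projectional exposedness is not preserved by intersections. The rate at which $\varphi$ vanishes decides how much of the local geometry survives. For example, they preserve tangent cones by taking the squared distance to an exposing hyperplane.

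Their construction intersects infinitely many balls. Like the smoothing results of Ghomi [5] and of Azagra and Stolyarov [1], it does not provide a matrix inequality for the new set. Question 1 of [7] asks *whether the approximation theorem and its companion sandwich lemma have versions within a class such as semialgebraic sets or spectrahedra*.

In this paper we answer this question for both classes and for spectrahedral shadows. We show that:

(a) sandwiching is always possible within each class;

(b) approximation is possible too, but for spectrahedra it meets a barrier at the quadratic tolerance, and each auxiliary variable doubles the exponent of this barrier.

The first result strengthens [7, Lemma 3.2]. The two sets may touch in an arbitrary way.

**Theorem 1.1.** *Let $C\subset\mathbb R^n$ be a convex body and let $C'\subseteq C$ be nonempty, compact and convex. There is a convex body $E$ such that*

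1. *$C'\subseteq E\subseteq C$ and $E\cap\partial C=C'\cap\partial C$;*
2. *every segment in $\partial E$ lies in $C'\cap\partial C$.*

*If $C$ and $C'$ are both semialgebraic, both spectrahedral shadows or both spectrahedra, then $E$ can be taken in the same class. In the last case $\partial E\setminus\partial C$ can also be taken real analytic with positive curvature.*

The second result gives the approximations.

**Theorem 1.2.** *Let $F$ be a proper face of a convex body $C$, and let $\varepsilon>0$.*

1. *If $C$ is semialgebraic or a spectrahedral shadow, then for every $\alpha\ge1$ there is a rounding $D$ in the same class satisfying (1.1) with $\varphi(x)=\varepsilon\operatorname{dist}(x,F)^\alpha$.*
2. *If $C$ is a spectrahedron and the hyperplane $H$ exposes $F$, then for every integer $m\ge0$ there is a rounding $D$ that is a spectrahedral shadow with $m$ auxiliary variables and satisfies (1.1) with $\varphi(x)=\varepsilon\operatorname{dist}(x,H)^{2^{m+1}}$. For $m=0$, $D$ is a spectrahedron.*

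To describe the limits of item 2, call $f\in F$ an *exit point* if $[f,x]\subseteq\partial C$ for some $x\in C\setminus F$. Every proper face that is not maximal has exit points, as does every proper face of a polytope of dimension at least two.

**Theorem 1.3.** *Let $F$ be a proper face of a convex body $C$.*

1. *Suppose that $[f,x]\subseteq\partial C$ with $f\in F$ and $x\notin F$. If a rounding $D$ is a spectrahedral shadow with $m$ auxiliary variables, then there is $c>0$ such that*
$$\operatorname{dist}(f+t(x-f),D)\ge c\,t^{2^{m+1}}\qquad\forall t\in[0,1].$$
2. *Suppose that $C$ is a spectrahedron. Let $P=\operatorname{conv}\{f_1,\dots,f_q\}$, where $f_1,\dots,f_q\in F$ are not exit points. For all $\alpha\ge1$ and $\varepsilon>0$, there is a spectrahedral rounding satisfying (1.1) with $\varphi(x)=\varepsilon\operatorname{dist}(x,P)^\alpha$.*

Thus, when $C$ is a spectrahedron, the best order of contact of a spectrahedral rounding at a given point of $F$ is either $2$ or $\infty$. If $F$ has an exit point, the tolerance $\operatorname{dist}(x,H)^\alpha$ with $\alpha\ge2$ requires exactly $\lceil\log_2\alpha\rceil-1$ auxiliary variables. If $F$ is a polytope without exit points, it requires none.

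This suggests that exit points are the only obstruction to high order along the whole face. Our final result shows that they are not.

**Theorem 1.4.** *There is a spectrahedral convex body $C\subset\mathbb R^{19}$ with a proper face $F$, exposed by a hyperplane $H$, such that*

1. *$F$ has no exit points;*
2. *for every spectrahedral rounding $D$ of $C$ at $F$, there are $c>0$ and points $x_k\in C\setminus F$ converging to a point of $F$ with*
$$\operatorname{dist}(x_k,D)\ge c\operatorname{dist}(x_k,H)^2,\qquad \operatorname{dist}(x_k,D)\ge c\operatorname{dist}(x_k,F)^4.$$

In this example any order can be reached at any finite set of points of $F$, yet Theorem 1.2 with $m=0$ is optimal. The obstruction comes from complex points. The boundary of $C$ contains flat pieces spanned by closed curves that shrink onto $F$. Each curve misses $F$, but meets the complexification of $H$ at a conjugate pair of points. A tight approximation forces certain functions on the curve to vanish to high order at that pair, which their degree does not allow.

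Several ingredients are known. Item 1 of Theorem 1.3 rests on a variant of Sturm's error bound [10]. For $m=0$ and smooth boundary points, it is closely related to the curvature property of hyperbolicity cones used by Netzer and Sanyal [8]. Schur complements and repeated squaring are standard modelling devices [2], and Kronecker sums are used to add eigenvalues in, for instance, [6]. The lower bounds on lifts surveyed in [4] concern the size of matrices or of their blocks, whereas we allow matrices of any size.

Section 2 fixes notation. We prove Theorems 1.1 and 1.2 in Section 3, Theorem 1.3 in Section 4 and Theorem 1.4 in Section 5. Section 6 lists some open questions.

## 2 Preliminaries and notation

A *convex body* is a compact convex set with nonempty interior. Other compact convex sets are covered by working in their affine hull. Faces are nonempty and segments have distinct endpoints. A convex body $D$ with $F\subseteq D\subseteq C$ is a rounding if and only if every segment in $\partial D$ lies in $F$. Since $D\cap\partial C\subseteq\partial D$, a rounding has the following property:
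$$\text{every segment in }D\cap\partial C\text{ lies in }F. \tag{2.1}$$

Let $\mathcal S^d$ be the space of real symmetric $d\times d$ matrices. A *pencil* is an affine map into some $\mathcal S^d$, and a *spectrahedron* is a set $\{x\mid A(x)\succeq0\}$ for a pencil $A$. A *spectrahedral shadow with $m$ auxiliary variables* is a set
$$\{x\in\mathbb R^n\mid \exists z\in\mathbb R^m:\ B(x,z)\succeq0\}$$
for a pencil $B$. Shadows and semialgebraic sets are each closed under finite intersections, affine images and affine preimages.

We use two standard facts, see [9]. Every face of a spectrahedron is exposed. Also, a spectrahedron with an interior point $x_0$ can be defined by a pencil with $A(x_0)=I$, and its interior is then $\{x\mid A(x)\succ0\}$.

For $T,Y\in\mathcal S^d$, with $T^\dagger$ denoting the pseudoinverse, put
$$\Phi(T,Y):=\begin{cases}\operatorname{tr}(YT^\dagger Y)&\text{if }T\succeq0\text{ and }\ker T\subseteq\ker Y,\\ +\infty&\text{otherwise.}\end{cases}$$
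The Schur complement gives
$$\|x\|^2+\Phi(T,Y)\le R\iff
\begin{pmatrix}I\otimes T&0&\operatorname{vec}Y\\0&I&x\\(\operatorname{vec}Y)^\top&x^\top&R\end{pmatrix}\succeq0. \tag{2.2}$$
In particular, $\Phi$ is convex and has a closed epigraph.

## 3 Approximating convex sets within a class

All sets in this section have the form
$$E_R(h):=\{x\in\mathbb R^n\mid\|x\|^2+h(x)\le R\}.$$

**Lemma 3.1.** *Let $h:\mathbb R^n\to[0,\infty]$ be convex with closed epigraph, and finite on a nonempty open convex set $U$. For all large $R$, the set $E_R(h)$ is a convex body and no segment in its boundary meets $U$. If $h$ is real analytic on $U$, then $U\cap\partial E_R(h)$ is real analytic with positive curvature.*

*Proof.* The function $g=\|\cdot\|^2+h$ is continuous and strictly convex on $U$. Take $R$ greater than one of its values on $U$. Then $E_R(h)$ is a convex body and $g=R$ on $U\cap\partial E_R(h)$, so this set contains no segment. In the analytic case $\nabla^2g\succeq2I$ on this set, and $\nabla g\neq0$ there because its points do not minimize $g$. ∎

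### 3.1 Sandwiching within a class

For $x\in C$ let
$$\lambda_C(x):=\max\{l\ge0\mid x\pm le_i\in C,\ i=1,\dots,n\}.$$
This function is concave, and it is positive exactly on $\operatorname{int}C$. Given a convex $\psi:\mathbb R^n\to[0,\infty)$, define
$$h_\psi(x):=\inf\{\tau\ge0\mid\psi(x)^2\le\tau\lambda_C(x)\}\quad\text{for }x\in C,$$
and $h_\psi:=\infty$ outside $C$. Then $h_\psi(x)\le\tau$ if and only if there are $l,p\in\mathbb R$ with
$$x\pm le_i\in C\ \ (i=1,\dots,n),\qquad p\ge\psi(x),\qquad\begin{pmatrix}l&p\\p&\tau\end{pmatrix}\succeq0. \tag{3.1}$$
Hence $h_\psi$ is convex. Its epigraph is closed, since $l$ and $p$ are bounded when $\tau$ is. If $C$ and the epigraph of $\psi$ are semialgebraic, or are shadows, then (3.1) shows that the same holds for $E_R(h_\psi)$.

*Proof of Theorem 1.1.* Take $\psi=\operatorname{dist}(\cdot,C')$. The function $h_\psi$ is zero on $C'$, finite on $\operatorname{int}C$ and infinite elsewhere. Lemma 3.1 with $U=\operatorname{int}C$ shows that $E=E_R(h_\psi)$ satisfies items 1 and 2 for large $R$. The epigraph of $\psi$ is $\{(x,p)\mid\exists y\in C':\|x-y\|\le p\}$, which settles the cases of semialgebraic sets and shadows.

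Now let $C$ and $C'$ be defined by pencils $A$ and $A'$, with $A\succ0$ on $\operatorname{int}C$. Replace $A'$ by $A\oplus\delta A'$ for a small $\delta>0$. The smallest eigenvalues $\lambda(x)$ of $A(x)$ and $\lambda'(x)$ of $A'(x)$ then satisfy $\lambda'\le\lambda$ everywhere, and $\lambda+\lambda'>0$ somewhere. Put
$$T:=A\otimes I+I\otimes A',\qquad Y:=A\otimes I,\qquad h(x):=\Phi(T(x),Y(x)).$$
The set $U:=\{T\succ0\}=\{\lambda+\lambda'>0\}$ is nonempty and contained in $\operatorname{int}C$, and $h$ is real analytic on it.

On $C'$ the commuting matrices $Y$ and $T$ satisfy $0\preceq Y\preceq T$, so $h\le\operatorname{tr}Y$ there. Thus $E:=E_R(h)$ contains $C'$ for large $R$. It is a spectrahedron by (2.2).

Suppose that $x\in E\setminus U$. Then $\lambda(x)+\lambda'(x)=0$, so the tensor product of the corresponding eigenvectors lies in $\ker T(x)\subseteq\ker Y(x)$. This forces $\lambda(x)=0$ and hence $\lambda'(x)=0$. Therefore
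$$E\setminus U\subseteq C'\cap\partial C.$$
Item 1 follows, and Lemma 3.1 gives the remaining claims. ∎

### 3.2 Face-fixing approximations of a given order

**Lemma 3.2.** *Suppose that $0\in\operatorname{int}C$ and $\alpha\ge1$. Let $\rho\ge0$ be convex and bounded on $C$, and let $\lambda\ge0$ be concave on $C$ with $\lambda(0)>0$. Suppose that $h\le\rho^\alpha/\lambda$ on $\operatorname{int}C$, and that $h$ vanishes at the zeros of $\rho$ in $C$. Then for each $\varepsilon>0$ and all large $R$,*
$$\operatorname{dist}(x,E_R(h))\le\varepsilon\rho(x)^\alpha\qquad\forall x\in C.$$

*Proof.* Choose $\delta>0$ so small that, for all $x\in C$, the number $\tau:=\delta\rho(x)^\alpha$ satisfies
$$\tau\le1,\qquad\tau\rho(0)\le\rho(x),\qquad\tau\|x\|\le\varepsilon\rho(x)^\alpha.$$
Let $y:=(1-\tau)x$. If $\rho(x)=0$, then $h(y)=0$. Otherwise $y\in\operatorname{int}C$, $\rho(y)\le2\rho(x)$ and $\lambda(y)\ge\tau\lambda(0)$, so that $h(y)\le2^\alpha/(\delta\lambda(0))$. In both cases $y\in E_R(h)$ once $R$ exceeds a bound independent of $x$. ∎

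*Proof of Theorem 1.2.* We may assume that $0\in\operatorname{int}C$.

For item 1, since $C$ is bounded, it suffices to treat $\alpha=2^j$ with $j\ge1$. Let $\rho=\operatorname{dist}(\cdot,F)$ and $\psi=\rho^{\alpha/2}$. The set $F=C\cap\operatorname{aff}F$ is in the same class as $C$. By repeated squaring, so is the epigraph of $\psi$. For large $R$, the set $D=E_R(h_\psi)$ meets $\partial C$ exactly in $F$. Lemmas 3.1 and 3.2, with $U=\operatorname{int}C$ and $\lambda=\lambda_C$, finish the argument.

For item 2, define $C$ by a $d\times d$ pencil with $A(0)=I$. Let $\ell$ be the affine function that equals $\operatorname{dist}(\cdot,H)$ on $C$, and put
$$h(x):=\Phi\big(A(x),\ell(x)^{2^m}I\big).$$
This function has closed epigraph. It is zero on $F$, equals $\ell^{2^{m+1}}\operatorname{tr}A^{-1}$ on $\operatorname{int}C$, and is infinite elsewhere. Writing $z_0:=\ell(x)$, we have $h(x)\le\tau$ if and only if there are $z_1,\dots,z_m$ with
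$$z_i\ge z_{i-1}^2\ \ (i=1,\dots,m),\qquad\Phi(A(x),z_mI)\le\tau.$$
So $h$ is convex, and by (2.2) the set $D=E_R(h)$ is a shadow with $m$ auxiliary variables. Now apply Lemmas 3.1 and 3.2 with $U=\operatorname{int}C$, $\rho=\ell$ and $\lambda=\lambda_{\min}(A)/d$. ∎

**Remark 3.3.** For semialgebraic $C$, item 1 covers every continuous semialgebraic tolerance, by the Łojasiewicz inequality [3, Section 2.6]. Arbitrary continuous tolerances cannot be allowed. Along a boundary segment $f+tu$ that leaves $F$, the distance to a semialgebraic rounding is semialgebraic in $t$, and positive for $t>0$ by (2.1). It therefore exceeds some power of $t$ near zero, which rules out $\varphi=\exp(-1/\operatorname{dist}(\cdot,F))$.

## 4 The order of contact at a point

### 4.1 Exit points

We first show that auxiliary variables may be assumed bounded without increasing their number. Let $\pi(x,z)=x$.

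**Lemma 4.1.** *Let $D\subset\mathbb R^n$ be a convex body with $D=\operatorname{cl}\pi(S)$ for a spectrahedron $S\subseteq\mathbb R^{n+m}$. Then $D$ is the projection of a compact spectrahedron in $\mathbb R^{n+m'}$ for some $m'\le m$.*

*Proof.* We use induction on $m$. The affine hull of $S$ projects onto $\mathbb R^n$, so it has coordinates of the form $(x,z')$. Restricting to it, we may assume that $S=\{B\succeq0\}$, where $B$ is positive definite somewhere.

If $S$ is compact we are done. Otherwise it has a nonzero recession direction, which is of the form $(0,u)$ because $D$ is bounded. Then
$$B(x,z+\tau u)=B(x,z)+\tau Q\quad\text{with }Q\succeq0.$$
Let $B'$ be the restriction of the quadratic form $B$ to $\ker Q$, and let $S':=\{B'\succeq0\}\supseteq S$. If $B'(x,z)\succ0$, then $B(x,z)+\tau Q\succ0$ for large $\tau$, by the Schur complement. Such points are dense in $S'$, so $\operatorname{cl}\pi(S')=D$. Finally, $S'$ is invariant under translation along $(0,u)$, so one auxiliary variable can be removed. ∎

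The next statement is a form of Sturm's error bound [10]. We include a proof because we need the exact dependence on the number of variables.

**Lemma 4.2.** *Let $L$ be a pencil on $\mathbb R^k$ with $S:=\{L\succeq0\}\ne\emptyset$, and let $\nu(w):=\max\{0,-\lambda_{\min}L(w)\}$. On every bounded set,*
$$\operatorname{dist}(w,S)=O\big(\nu(w)^{1/2^k}\big).$$

*Proof.* We use induction on $k$. The cases $k=0$ and $L=0$ are trivial. Removing the common kernel of the matrices $L(w)$ changes neither $S$ nor $\nu$, so assume that this kernel is zero.

If $L(w_0)\succeq\gamma I$ for some $w_0$ and $\gamma>0$, then $(\gamma w+\nu w_0)/(\gamma+\nu)\in S$. This gives the stronger bound $O(\nu)$.

Otherwise, separation gives a nonzero $Z\succeq0$ with $\langle Z,L(w)\rangle\le0$ for all $w$. Let $v$ be an eigenvector of $Z$ with positive eigenvalue. The matrix $N:=L(w)+\nu I$ is positive semidefinite and $\langle Z,N\rangle\le\nu\operatorname{tr}Z$, so $v^\top Nv=O(\nu)$. From $\|Nv\|^2\le\|N\|\,v^\top Nv$ we obtain
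$$\|L(w)v\|=O(\sqrt\nu)$$
on bounded sets. Some coordinate of $L(w)v$ is a nonzero affine function of $w$. It vanishes on $S$, so its zero set is a hyperplane containing $S$. The orthogonal projection $w'$ of $w$ onto this hyperplane satisfies $\|w-w'\|=O(\sqrt\nu)$, and hence $\nu(w')=O(\sqrt\nu)$. The induction hypothesis, applied on the hyperplane, completes the proof. ∎

*Proof of Theorem 1.3, item 1.* By Lemma 4.1 we may write $D=\pi(\{B\succeq0\})$ with $\{B\succeq0\}\subset\mathbb R^{n+m}$ compact, since decreasing $m$ only strengthens the claim. Put $u=x-f$. As $F$ is a face and $x\notin F$, property (2.1) shows that $f+tu\notin D$ for all $t>0$. So the pencil
$$L(t,z):=B(f+tu,z)\oplus(t)$$
in $m+1$ variables has a nonempty feasible set, which is contained in $\{t=0\}$.

For $t\in[0,1]$, let $y$ be the point of $D$ nearest to $f+tu$, let $\delta$ be their distance, and choose $z$ with $B(y,z)\succeq0$. The points $(t,z)$ form a bounded set and $\nu(t,z)=O(\delta)$. Lemma 4.2 gives $t=O(\delta^{1/2^{m+1}})$. ∎

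### 4.2 Points that are not exit points

Here we feed a pencil back into itself repeatedly. Each cycle multiplies the error by the distance to $P$.

*Proof of Theorem 1.3, item 2.* Assume that $0\in\operatorname{int}C$ and $C=\{A\succeq0\}$ with $A(0)=I$. Let $\ell$ be an affine function that is zero on $F$ and positive on $C\setminus F$. Extend the list of points periodically by $f_{j+q}=f_j$. Fix an integer $N\ge\alpha$ and put $J=qN$. For a small $\delta>0$, define pencils
$$B_0(x):=(-\delta\ell(x)),\qquad B_j(x):=A(x)\otimes I+A(f_j)\otimes B_{j-1}(x),$$
and let $C':=\{x\in C\mid B_J(x)\succeq0\}$. Write $\mu_j=\lambda_{\min}B_j$ and $\nu_j=\max\{0,-\mu_j\}$. Diagonalizing $B_{j-1}(x)$ and using $A(f_j)\succeq0$, we get
$$\mu_j(x)=\lambda_{\min}\big(A(x)+\mu_{j-1}(x)A(f_j)\big). \tag{4.1}$$

First let $x\in\partial C\setminus F$ and $0\ne v\in\ker A(x)$. Since $f_j$ is not an exit point, the midpoint of $[f_j,x]$ is interior to $C$. Hence $v^\top A(f_j)v>0$. As $\mu_0(x)<0$, (4.1) gives $\mu_j(x)<0$ for all $j$. Thus $C'\cap\partial C\subseteq F$.

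Next we bound $\nu_J$ on $C$. Choose $\kappa\ge1$ such that, in the operator norm, $\|A(f_i)\|\le\kappa$ for all $i$ and $q\|A(x)-A(y)\|\le\kappa\|x-y\|$ for all $x,y$. By (4.1), $\nu_j\le\kappa\nu_{j-1}$ on $C$. We require $\delta\kappa^J\max_C\ell\le1/(2q)$, so that $q\nu_j\le1$ on $C$ for $j\le J$.

Given $x\in C$, let $g$ be its nearest point in $P$. Some $f_i$ has weight at least $1/q$ in a convex combination giving $g$, so $A(f_i)\preceq qA(g)$. For $j\equiv i\pmod q$ and $\nu=\nu_{j-1}(x)$, it follows that
$$A(x)-\nu A(f_j)\succeq(1-q\nu)A(x)+q\nu\big(A(x)-A(g)\big)\succeq-\kappa\nu\operatorname{dist}(x,P)\,I.$$
There are $N$ such indices $j$ in $\{1,\dots,J\}$. Therefore
$$\nu_J(x)\le\delta\kappa^J\ell(x)\operatorname{dist}(x,P)^N\qquad\forall x\in C. \tag{4.2}$$
In particular $F\subseteq C'$, and so $C'\cap\partial C=F$.

Finally, $\mu_J(0)\ge1-\kappa\nu_{J-1}(0)\ge1/2$. Concavity of $\mu_J$ gives $x/(1+2\nu_J(x))\in C'$, so $\operatorname{dist}(x,C')\le2\|x\|\nu_J(x)$. By (4.2), this is at most $\varepsilon\operatorname{dist}(x,P)^\alpha$ when $\delta$ is small. Theorem 1.1, applied to $C'\subseteq C$, gives the rounding. ∎

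## 5 A quadratic barrier without exit points

We construct the set $C$ of Theorem 1.4 by sandwiching it between two explicit spectrahedra. This lets us control all of its boundary segments.

### 5.1 The key construction

In this section coordinates are indexed from $0$. We work in the $19$-dimensional affine space
$$\mathcal A:=\{M\in\mathcal S^6\mid M_{00}=1,\ M_{03}=M_{11}+M_{22}\}$$
with the Frobenius norm. For $u\in\mathbb R^6$ and $W\in\mathcal S^5$, put
$$\begin{aligned}
p_1(u)&:=(u_4,u_2,0,-u_0,0),\qquad p_2(u):=(u_5,0,u_2,0,-u_0),\\
g(u,W)&:=u_0(W_{11}+3W_{22})-2u_1W_{01}-4u_2W_{02}+u_3W_{00}.
\end{aligned}$$
There is a unique linear map $X$ from $\mathcal S^6$ to the quadratic forms on $\mathcal S^5$ such that
$$X(uu^\top)[W]=g(u,W)^2+\|Wp_1(u)\|^2+\|Wp_2(u)\|^2. \tag{5.1}$$
We regard $X(M)$ as a $15\times15$ symmetric matrix. Define the compact spectrahedra
$$K:=\{M\in\mathcal A\mid M\succeq0,\ \operatorname{tr}M\le2\},\qquad K_0:=\{M\in\mathcal A\mid X(M)\succeq0,\ \|M\|\le3\}.$$
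By (5.1), $K\subseteq K_0$. Both have interior in $\mathcal A$, because for small $\delta>0$ the matrix
$$\operatorname{diag}(1,\delta,\delta,\tfrac12,\delta,\delta)+2\delta(e_0e_3^\top+e_3e_0^\top)\in\mathcal A$$
is positive definite and has trace less than $2$.

Let $C$ be a spectrahedron given by Theorem 1.1 for the pair $K\subseteq K_0$. Thus $K\subseteq C\subseteq K_0$, and every segment in $\partial C$ lies in $K\cap\partial K_0$.

For $W=e_1e_2^\top+e_2e_1^\top$ we have $X(M)[W]=2M_{22}$. Hence $M_{22}\ge0$ on $C$, with equality at $e_0e_0^\top$. The hyperplane $H:=\{M\in\mathcal A\mid M_{22}=0\}$ therefore exposes a proper face $F:=C\cap H$.

**Proposition 5.1.** *The face $F$ has no exit points.*

*Proof.* Suppose that $[M,M']\subseteq\partial C$ with $M_{22}=0<M'_{22}$. This segment lies in $K\cap\partial K_0$. Its midpoint has norm at most $2$, so $X$ is singular there. Hence $X(M)[W]=X(M')[W]=0$ for some $W\ne0$.

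Write $M$ and $M'$ as sums of matrices $uu^\top$. By (5.1), every vector $u$ in either sum satisfies
$$g(u,W)=0,\qquad Wp_1(u)=Wp_2(u)=0.$$
The first sum contains a vector $u$ with $u_0\ne0=u_2$, and the second contains a vector $u'$ with $u'_2\ne0$. The vectors $e_0,p_1(u),p_2(u),p_1(u'),p_2(u')$ form a basis of $\mathbb R^5$. Since $W$ annihilates the last four, it is a nonzero multiple of $vv^\top$ for some $v=(1,a,r,\eta_1,\eta_2)$.

Multiply the equation $g(u,vv^\top)=0$ by $u_0$, and sum over the decomposition of $N\in\{M,M'\}$. Using the equations of $\mathcal A$, we find
$$\sum_u(u_1-au_0)^2+N_{22}-4rN_{02}+3r^2=0.$$
For $N=M$ we have $N_{22}=N_{02}=0$, so $r=0$. For $N=M'$ the equation then gives $M'_{22}\le0$, a contradiction. ∎

We now describe the flat pieces of $\partial C$ that accumulate at $F$. For $(t,s,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^2$, let
$$u(t,s,\xi):=(1,t,s,t^2+s^2,\xi_1,\xi_2),\qquad x(t,s,\xi):=uu^\top\in\mathcal A.$$
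Fix an open neighbourhood $V$ of $0\in\mathbb R^3$ such that $\|u(t,0,\xi)\|^2<2$ for $(t,\xi)\in V$. For $(a,\eta)\in V$ and $r>0$, consider the closed curve in the parameter space given by
$$\gamma(r,\theta):=\big(a+r\sin\theta,\ r\sigma,\ \eta-r\sigma\cdot(a,r)\big),\qquad\sigma:=2+\cos\theta. \tag{5.2}$$
Along it we have
$$t^2+s^2=2at+4rs-a^2-3r^2,\qquad\xi=\eta-s\cdot(a,r). \tag{5.3}$$
These equations say that $X(x(\gamma(r,\theta)))[vv^\top]=0$ for $v=(1,a,r,\eta_1,\eta_2)$. The affine function $M\mapsto X(M)[vv^\top]$ is nonnegative on $C$, and is positive at positive definite $M$. Also, for small $r>0$ the points $x(\gamma(r,\theta))$ lie in $K$ and have $M_{22}\ge r^2$. Consequently,
$$\operatorname{conv}\{x(\gamma(r,\theta))\mid\theta\in\mathbb R\}\subseteq\partial C\setminus F\quad\text{for all small }r>0. \tag{5.4}$$

### 5.2 Proof of Theorem 1.4

The next proposition shows that a pencil which is nearly positive semidefinite at the points $x(t,s,\xi)$ must be exactly so at averages over some of the curves (5.2).

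**Proposition 5.2.** *Let $B$ be a pencil on $\mathcal A$. Suppose that for each $(t,\xi)\in V$,*
$$\lambda_{\min}B(x(t,s,\xi))\ge-o(s^4)\quad\text{as }s\downarrow0. \tag{5.5}$$
*Then there is $(a,\eta)\in V$ such that, for every positive continuous function $\omega$ on $[0,2\pi]$,*
$$\bar B(r):=\int_0^{2\pi}B\big(x(\gamma(r,\theta))\big)\,\omega(\theta)\,d\theta\succeq0\quad\text{for all small }r>0.$$

*Proof.* **Step 1: diagonalization near $s=0$.** Let $\mathcal O$ be the ring of rational functions of $(t,s,\xi)$ whose denominators are not divisible by $s$. Every nonzero element of $\mathcal O$ is a unit times a power of $s$. A symmetric matrix over $\mathcal O$ can be diagonalized by congruence. Indeed, after one simultaneous row and column addition if necessary, an entry with the least power of $s$ lies on the diagonal, and it can be used as a pivot.

Thus there is a matrix $G$, invertible over $\mathcal O$, with
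$$G^\top B(x(t,s,\xi))\,G=\operatorname{diag}(c_1s^{k_1},\dots,c_ds^{k_d},0,\dots,0), \tag{5.6}$$
where the $c_j$ are units and the $k_j$ are nonnegative integers. Choose $(a,\eta)\in V$ such that no denominator in $G^{\pm1}$ or $c_j^{\pm1}$ vanishes at $(a,0,\eta)$. Let $\bar c_j:=c_j(a,0,\eta)\ne0$. Letting $s\downarrow0$ along $(a,s,\eta)$ in (5.6) and using (5.5), we obtain
$$\bar c_j>0\quad\text{whenever }k_j\le4. \tag{5.7}$$

**Step 2: degrees along the curves.** Substitute $(t,s,\xi)=\gamma(r,\theta)$ and expand in powers of $r$. All the functions above become power series whose coefficients are real trigonometric polynomials in $\theta$. From now on, *order* means the lowest power of $r$ that occurs, *leading coefficient* means its coefficient, and *degree* means trigonometric degree. Degrees of nonzero trigonometric polynomials add under multiplication. We need two observations.

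(i) For any function analytic at $(a,0,\eta)$, the coefficient of $r^i$ has degree at most $i$. This follows by substituting (5.2) into the Taylor series.

(ii) Every coefficient of $B=B(x(\gamma(r,\theta)))$ has degree at most $2$. Indeed, (5.3) shows that all entries of $u(\gamma(r,\theta))$ have degree at most $1$.

Let $w(r)$ be a vector of real polynomials, and put $\beta:=w^\top Bw$. We claim that
$$\beta=0,\ \text{ or the leading coefficient of }\beta\text{ is nonnegative for all }\theta. \tag{5.8}$$

**Step 3: proof of the claim.** We may assume that $Bw\ne0$. Let $n_0$ be its order, and put $y:=G^{-1}w$. By (5.6),
$$(G^\top Bw)_j=c_jr^{k_j}\sigma^{k_j}y_j\ \ (j\le d),\qquad\beta=\sum_{j\le d}c_jr^{k_j}\sigma^{k_j}y_j^2, \tag{5.9}$$
and the other entries of $G^\top Bw$ vanish. The constant coefficient of $G$ is invertible, so $G^\top Bw$ also has order $n_0$. By (i) and (ii), its coefficient of $r^{n_0+i}$ has degree at most $2+i$.

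Consider $j\le d$ with $y_j\ne0$. Let $q_j$ be the leading coefficient of $y_j$, and let $n_0+i_j$ be the order of $(G^\top Bw)_j$. The first identity in (5.9) gives
$$k_j+\deg q_j\le2+i_j. \tag{5.10}$$
The $j$th term of $\beta$ has order $n_j:=2n_0+2i_j-k_j$ and leading coefficient $\bar c_j\sigma^{k_j}q_j^2$. By (5.10),
$$\deg(\sigma^{k_j}q_j^2)\le4+2i_j-k_j=4+n_j-2n_0. \tag{5.11}$$

Let $\mu$ be the least $n_j$ among the nonzero terms with $k_j\le4$. Some index has $i_j=0$. For this index $k_j\le2$ by (5.10), and $n_j\le2n_0$. So $\mu$ is defined and $\mu\le2n_0$. Put
$$Q:=\sum_{k_j\le4,\ n_j=\mu}\bar c_j\sigma^{k_j}q_j^2.$$
By (5.7) and $\sigma>0$, the trigonometric polynomial $Q$ is nonnegative and not identically zero. By (5.11), it has degree at most $4$.

Write $\beta=\sum_i\beta_ir^i$. In (5.9), the terms with $k_j\ge5$ have all their coefficients divisible by $\sigma^5$. Hence $\sigma^5$ divides $\beta_i$ for $i<\mu$, and it divides $\beta_\mu-Q$. By (ii), all of these have degree at most $4$. A nonzero multiple of $\sigma^5$ has degree at least $5$, so they all vanish. Thus the leading coefficient of $\beta$ is $Q$, which proves (5.8).

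**Step 4: averaging.** By (5.8), for every polynomial vector $w$, the polynomial $w^\top\bar Bw$ is zero or has a positive leading coefficient. Diagonalize $\bar B(r)$ by congruence over the field $\mathbb R(r)$ and clear denominators. The change of basis is invertible for small $r>0$, and each of the finitely many diagonal entries has the form $w^\top\bar Bw$. Therefore $\bar B(r)\succeq0$ for all small $r>0$. ∎

*Proof of Theorem 1.4.* Item 1 is Proposition 5.1. For item 2, let $D=\{B\succeq0\}$ be a rounding of $C$ at $F$. Suppose that
$$\operatorname{dist}(x(t,s,\xi),D)=o(s^4)\quad\text{as }s\downarrow0$$
for every $(t,\xi)\in V$. Then (5.5) holds, since $B$ is affine. Apply Proposition 5.2 to the probability densities $\omega_\pm=(1\pm\frac12\sin\theta)/(2\pi)$. For small $r>0$, both points
$$M_\pm:=\int_0^{2\pi}x(\gamma(r,\theta))\,\omega_\pm(\theta)\,d\theta$$
belong to $D$. They are distinct, as $(M_\pm)_{01}=a\pm r/4$. By (5.4), the segment joining them lies in $\partial C\setminus F$. This contradicts (2.1).

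So there are $(t,\xi)\in V$, $c'>0$ and $s_k\downarrow0$ such that the points $x_k:=x(t,s_k,\xi)\in C\setminus F$ satisfy $\operatorname{dist}(x_k,D)\ge c's_k^4$. They converge to $x(t,0,\xi)\in F$, and
$$\operatorname{dist}(x_k,H)=O(s_k^2),\qquad\operatorname{dist}(x_k,F)=O(s_k).$$
Both inequalities follow. ∎

## 6 Conclusions and open questions

For spectrahedra, we have determined the best order of a spectrahedral rounding at each point of a face. Along the whole face, we have determined it when the face has an exit point or is a polytope. We do not classify the remaining faces, and Theorem 1.4 shows that the pointwise orders do not decide their behaviour.

> **Question 1.** Which faces without exit points admit spectrahedral roundings of every order? What is the least ambient dimension in which some such face does not?

Proper faces of planar sets are polytopes, so this dimension lies between $3$ and $19$.

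The proof of Proposition 5.2 uses the fact that the pencil has degree two along each curve (5.2). Auxiliary variables need not obey this bound.

> **Question 2.** For a spectrahedron and a face without exit points, can every order be reached with a number of auxiliary variables that does not depend on the order?

## References

[1] D. Azagra and D. Stolyarov. Inner and outer smooth approximation of convex hypersurfaces. When is it possible? arXiv:2204.07498, 2022.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas. Lifting for simplicity: concise descriptions of convex sets. *SIAM Review* 64, 2022.

[5] M. Ghomi. Optimal smoothing for convex polytopes. *Bulletin of the London Mathematical Society* 36, 2004.

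[6] J. Nie, P. A. Parrilo and B. Sturmfels. Semidefinite representation of the $k$-ellipse. In *Algorithms in Algebraic Geometry*, Springer, 2008.

[7] B. F. Lourenço, V. Roshchina and J. Saunderson. Inner approximations of convex sets and intersections of projectionally exposed cones. arXiv:2501.12717, 2025.

[8] T. Netzer and R. Sanyal. Smooth hyperbolicity cones are spectrahedral shadows. *Mathematical Programming* 153, 2015.

[9] M. Ramana and A. J. Goldman. Some geometric results in semidefinite programming. *Journal of Global Optimization* 7, 1995.

[10] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10, 2000.
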